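# A short proof of Siegel's mean-variance Chernoff bound for heterogeneous Bernoulli trials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a sum of independent Bernoulli trials whose probabilities of success may differ. Siegel showed that the Chernoff-Hoeffding estimate for the upper tail of $X$ is at most that of a shifted binomial with the same mean and variance, where the binomial may have a fractional number of trials. We prove this by applying Jensen's inequality once, to the function $z/(1+z)$. With one further step, the argument gives the same bound for every sum of independent random variables with values in $[0,1]$.

AMS classifications: 60E15, Inequalities; 60F10, Large deviations.

Key words: Chernoff bounds, Hoeffding bounds, Bernoulli trials, Jensen's inequality.

## Summary

We consider two problems.

1) **Instance**: $X$ is a sum of $n$ independent Bernoulli trials. All that is known about their probabilities is $\bar p=\mathrm{E}[X]/n$ and $\sigma^2=\mathrm{Var}[X]/n>0$.

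**Question**: Siegel's Theorem 1 [Si-95] bounds the tail of $X$ in terms of these data. Can it be proved without solving an extremal problem?

2) **Instance**: The same, except that the independent summands take arbitrary values in $[0,1]$.

**Question**: Does the bound survive?

Both answers are yes.

1) Put $\hat p=\sigma^2\big/\big(1-\frac{\sigma^2}{1-\bar p}\big)$. For $0\le a<1-\bar p$, Siegel's bound reads

$$Pr\{X-\mathrm{E}[X]\ge na\}\le\left(\frac{\hat p}{\hat p+a}\right)^{(\hat p+a)n}\left(\frac{1-\bar p}{1-\bar p-a}\right)^{(1-\bar p-a)n}.$$

The idea of our proof is to weight each trial by its probability of failure. Under this weighting, the variance becomes a first moment of the success probabilities, and the derivative of the log moment generating function becomes an average of a concave function of them.

2) The same inequality holds for independent summands in $[0,1]$, with $n\sigma^2$ the actual variance of their sum.

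## 1.0 Background

Hoeffding [Ho-63] bounded the moment generating function of a sum of $n$ independent Bernoulli trials by that of the binomial with $n$ trials and the same mean. His proof averages the success probabilities with equal weights. The average retains nothing about the variance, so the bound can be poor when many trials are nearly deterministic. Bennett's inequality [Be-62] uses the variance but not the mean. Siegel's theorem uses both, and an explicit family of trials attains it.

We know of two earlier proofs.

Siegel [Si-95, Appendix 2.4] factors the generating function into fractional powers of balanced pairs of trials. He solves a constrained maximization problem for one pair, proves that the maximizing pair is log-concave in its remaining parameter, and then averages over the pairs. The maximization and the concavity each require a separate logarithmic inequality.

Janson obtained the same bound in a manuscript written in 1994 [Ja-16, Lemmas 1–3 and Remark 8]. This is the closest earlier work. He first compares a measure on $[0,1]$ with a two-point measure having the same mass and first two moments, for test functions whose third derivative has constant sign. His proof of the comparison uses Taylor's formula, Fubini's theorem and a sign analysis of the resulting kernel. Comparisons of this kind can also be derived by Hermite interpolation, as in the classical theory of moment problems [KS-66].

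The proof in Section 2 needs neither the pairing nor a moment comparison. It is Hoeffding's averaging argument with two changes: the weights are the failure probabilities, and the averaging is done after one differentiation. Reweighting before applying Jensen's inequality is a familiar device, and the contribution here is to see that it settles this problem.

Some neighboring results should be distinguished from Siegel's. Zheng [Zh-17] improves Hoeffding's bound through a refined arithmetic-geometric mean inequality. Pinelis and Utev [PU-89] and Pinelis [Pi-16] give sharp left-tail estimates for nonnegative summands in terms of the total mean and the total second moment. For Bernoulli trials those two totals coincide, so they do not determine the variance.

The other principal result of [Si-95] concerns sums of dependent random variables, and its proof was already short. Section 4 records it for completeness, with no claim of novelty.

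## 1.1 Definitions and preliminary facts

Following [Si-95], for $X$ with finite mean and $t\ge0$ we write

$$\|X\|_t^{CH}=\inf_{\lambda\ge0}\mathrm{E}\big[e^{\lambda(X-\mathrm{E}[X]-t)}\big].$$

Markov's inequality gives $Pr\{X-\mathrm{E}[X]\ge t\}\le\|X\|_t^{CH}$.

A centered Bernoulli trial with success probability $p$ has log moment generating function

$$c_p(\lambda)=\log(1-p+pe^\lambda)-p\lambda .$$

Hence the binomial $B(m,r)$, with $m$ trials of success probability $r$, satisfies

$$\|B(m,r)\|_t^{CH}=\inf_{\lambda\ge0}e^{m\,c_r(\lambda)-\lambda t}.\tag{1}$$

When $m>0$ is not an integer, (1) is the definition of the left side.

Let $X=x_1+\cdots+x_n$, where the $x_i$ are independent and lie in $[0,1]$. Put

$$p_i=\mathrm{E}[x_i],\qquad q_i=1-p_i,\qquad \bar p=\mathrm{E}[X]/n,\qquad\sigma^2=\mathrm{Var}[X]/n.$$

If $\bar p=1$ then $X$ is constant, so we assume $\bar p<1$. Define

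$$\mu=\sum_i q_i=n(1-\bar p),\qquad r=\frac{\mathrm{Var}[X]}{\mu}=\frac{\sigma^2}{1-\bar p},\qquad m=\frac{\mu}{1-r}=\frac{n(1-\bar p)^2}{1-\bar p-\sigma^2}.\tag{2}$$

Here $0\le r<1$, because $\mathrm{Var}[X]\le\sum_ip_iq_i<\sum_i q_i$. The parameters $m$ and $r$ are those for which $B(m,r)$ has the same variance as $X$ and the same expected number $\mu$ of failures.

## 2. Bernoulli trials with known mean and variance

**Theorem 1** (Siegel). Suppose the $x_i$ are independent Bernoulli trials and $\bar p<1$. Then

$$\log\mathrm{E}\big[e^{\lambda(X-\mathrm{E}[X])}\big]\le m\,c_r(\lambda)\qquad\text{for all }\lambda\ge0.\tag{3}$$

Consequently, for all $a\ge0$,

$$\|X\|_{na}^{CH}\le\Big\|B\Big(\frac{n(1-\bar p)^2}{1-\bar p-\sigma^2},\ \frac{\sigma^2}{1-\bar p}\Big)\Big\|_{na}^{CH}.\tag{4}$$

**Proof:** Write $u=e^\lambda-1\ge0$, and let $\phi(z)=z/(1+z)$, which is concave for $z\ge0$. For every $p\in[0,1]$,

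$$c_p'(\lambda)=\frac{p(1+u)}{1+pu}-p=(1-p)\,\phi(pu).$$

The weights $q_i/\mu$ sum to $1$, and the weighted mean of the $p_i$ is $\sum_iq_ip_i/\mu=r$. By Jensen's inequality,

$$\sum_ic_{p_i}'(\lambda)=\sum_iq_i\,\phi(p_iu)\le\mu\,\phi(ru)=m\,c_r'(\lambda).\tag{5}$$

Every $c_p$ vanishes at $0$, so integration gives $\sum_ic_{p_i}(\lambda)\le m\,c_r(\lambda)$. By independence, this is (3). Now subtract $\lambda na$, exponentiate, and take the infimum over $\lambda\ge 0$ to obtain (4). ∎

The closed form, which is Corollary 1 of [Si-95], comes from the usual choice of $\lambda$ for a binomial.

**Corollary 1** (Siegel). In Theorem 1, suppose $\sigma^2>0$, and put $\hat p=\sigma^2\big/\big(1-\frac{\sigma^2}{1-\bar p}\big)$. For $0\le a\le1-\bar p$,

$$\|X\|_{na}^{CH}\le\left(\frac{\hat p}{\hat p+a}\right)^{(\hat p+a)n}\left(\frac{1-\bar p}{1-\bar p-a}\right)^{(1-\bar p-a)n},\tag{6}$$

where the second factor is read as $1$ at $a=1-\bar p$. For larger $a$, the left side is $0$.

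**Proof:** Let $t=na$ and $\nu=mr=n\hat p$, so that $m=\mu+\nu$. The expression minimized in (1) is

$$\Big(\frac{\mu+\nu e^\lambda}{m}\Big)^me^{-\lambda(\nu+t)}=\Big(\frac{\mu e^{-\lambda}+\nu}{m}\Big)^me^{\lambda(\mu-t)}.$$

For $t<\mu$, choose $e^\lambda=\frac{\mu(\nu+t)}{\nu(\mu-t)}\ge1$. Then $\frac{\mu+\nu e^\lambda}{m}=\frac{\mu}{\mu-t}$, and the expression equals $\big(\frac{\nu}{\nu+t}\big)^{\nu+t}\big(\frac{\mu}{\mu-t}\big)^{\mu-t}$, which is the right side of (6). For $t\ge\mu$, let $\lambda\to\infty$. The limit is $(\nu/m)^m$ if $t=\mu$, and $0$ if $t>\mu$. ∎

Lower tails are obtained by applying these results to the trials $1-x_i$.

The bound is sharp in Siegel's sense. Cauchy-Schwarz gives $m=(\sum_iq_i)^2/\sum_iq_i^2\le n$. When $m$ is an integer, take $m$ trials with success probability $r$ and $n-m$ trials that always succeed. Their sum has the prescribed mean and variance, and it attains equality in (3) and (4).

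Theorem 1 of [Si-95] contains a misprint: the deviation on the right of (4) appears there as $na\frac{1-\bar p-\sigma^2}{(1-\bar p)^2}$. That fraction converts $a$ into the deviation per trial of $B(m,r)$, but the total deviation remains $na$. The printed version fails for $n=2$, $(p_1,p_2)=(\frac12,1)$ and $a=\frac14$, where its left side is $\frac12$ and its right side is $0$. Inequality (4) is the version that Siegel's proof establishes and that his Corollary 1 evaluates.

## 3. Summands in the unit interval

It is asserted in [Si-95] that the bound is special to Bernoulli trials. In fact that restriction can be removed. The extra ingredient is Bennett's two-point bound on a moment generating function [Be-62], which we reprove in (7). We have not found the following statement in the literature.

**Theorem 2.** Let the $x_i$ be any independent random variables with values in $[0,1]$, and suppose $\bar p<1$. With $\sigma^2=\mathrm{Var}[X]/n$, inequalities (3) and (4) hold. If $\sigma^2>0$, so does Corollary 1.

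**Proof:** A summand with $q_i=0$ is constant and contributes nothing to $X-\mathrm{E}[X]$, $\mu$ or $r$, so we may omit it. Fix any other summand $x$, and put

$$y=1-x,\qquad q=\mathrm{E}[y],\qquad s=\mathrm{Var}[x]/q,\qquad b=\mathrm{E}[y^2]/q=q+s.$$

Since $0\le y\le1$, we have $0<b\le1$. Jensen's inequality, with weight $y/q$, gives $\mathrm{E}[ye^{-\tau y}]\ge qe^{-\tau b}$. Integrating over $0\le\tau\le\lambda$ yields

$$\mathrm{E}[e^{-\lambda y}]\le1-\frac qb\big(1-e^{-\lambda b}\big)=\frac{s+qe^{-\lambda b}}{b}.\tag{7}$$

Thus $\log\mathrm{E}[e^{\lambda(x-\mathrm{E}[x])}]\le J(\lambda)$, where

$$J(\lambda)=\lambda q+\log\frac{s+qe^{-\lambda b}}{b}.$$

We have $J(0)=0$ and

$$J'(\lambda)=q-\frac{qb}{q+se^{\lambda b}}=q\,\phi\Big(s\,\frac{e^{\lambda b}-1}{b}\Big)\le q\,\phi(su).$$

The last step holds because $\phi$ is increasing and, by convexity, $e^{\lambda b}-1\le b(e^\lambda-1)$.

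Now restore the indices. Since $\sum_iq_is_i/\mu=r$, the step used in (5) gives

$$\sum_iJ_i'(\lambda)\le\sum_iq_i\,\phi(s_iu)\le\mu\,\phi(ru)=m\,c_r'(\lambda).$$

Integration and independence give (3), and the other conclusions were deduced from (3) alone. ∎

## 4. Dependent sums

The following statement contains Theorem 3 and Corollaries 2 and 3 of [Si-95]. The choice of weights in its proof is Siegel's. Equivalent arguments appear in Rio [Ri-94] and Pinelis [Pi-13].

**Theorem 3** (Siegel). Let $X=X_1+\cdots+X_k$, where the $X_i$ have finite means and any joint distribution. Let $a=a_1+\cdots+a_k$, with each $a_i\ge0$.

1) Suppose $I$ is a nonempty set of indices, and $X_i-\mathrm{E}[X_i]\le a_i$ almost surely for each $i\notin I$. Then $\|X\|_a^{CH}\le\max_{i\in I}\|X_i\|_{a_i}^{CH}$.

2) If $Y$ is a sum of independent copies of $X_1,\ldots,X_k$, then $\|X\|_a^{CH}\le(\|Y\|_a^{CH})^{1/k}$.

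**Proof:** Put $Z_i=X_i-\mathrm{E}[X_i]-a_i$.

1) We may assume the maximum is less than $1$. Let $C\le1$ exceed it. For each $i\in I$, choose $\lambda_i>0$ with $\mathrm{E}[e^{\lambda_iZ_i}]<C$, and set $1/\lambda=\sum_{i\in I}1/\lambda_i$. The $Z_i$ with $i\notin I$ are nonpositive, so convexity gives

$$\mathrm{E}\big[e^{\lambda\sum_iZ_i}\big]\le\mathrm{E}\big[e^{\lambda\sum_{i\in I}Z_i}\big]\le\sum_{i\in I}\frac{\lambda}{\lambda_i}\mathrm{E}\big[e^{\lambda_iZ_i}\big]<C.$$

Let $C$ decrease to the maximum.

2) By Hölder's inequality,

$$\mathrm{E}\big[e^{(\lambda/k)\sum_iZ_i}\big]\le\prod_i\mathrm{E}\big[e^{\lambda Z_i}\big]^{1/k}=\mathrm{E}\big[e^{\lambda(Y-\mathrm{E}[Y]-a)}\big]^{1/k}.$$

Take the infimum over $\lambda\ge0$. ∎

Siegel's Theorem 3 is part 1 with $I=\{1,\ldots,k\}$. His Corollary 2 also allows indices whose estimate vanishes at every deviation beyond $a_i$. By Markov's inequality these have $Z_i\le0$ almost surely, so they can be left out of $I$.

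## 5. Conclusions

Hoeffding's and Siegel's bounds for independent Bernoulli trials both come from replacing the success probabilities by an average. Equal weights give $\bar p$ and a bound in terms of the mean. Weights proportional to the failure probabilities give $\sigma^2/(1-\bar p)$ and a bound in terms of the mean and the variance. The second averaging is the single line (5), and together with Bennett's two-point bound it covers all independent summands in $[0,1]$.

## References

[Be-62] G. Bennett. Probability inequalities for the sum of independent random variables. *J. Amer. Statist. Assoc.* 57 (1962), 33–45.

[Ho-63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58 (1963), 13–30.

[Ja-16] S. Janson. Large deviation inequalities for sums of indicator variables. Manuscript, 1994; arXiv:1609.00533, 2016.

[KS-66] S. Karlin and W. J. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics.* Wiley-Interscience, 1966.

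[Pi-13] I. Pinelis. (Quasi)additivity properties of the Legendre-Fenchel transform and its inverse, with applications in probability. arXiv:1305.1860, 2013.

[Pi-16] I. Pinelis. Optimal binomial, Poisson, and normal left-tail domination for sums of nonnegative random variables. *Electron. J. Probab.* 21 (2016); arXiv:1503.06482.

[PU-89] I. F. Pinelis and S. A. Utev. Sharp exponential estimates for sums of independent random variables. *Theory Probab. Appl.* 34 (1989), 340–346.

[Ri-94] E. Rio. Local invariance principles and their application to density estimation. *Probab. Theory Related Fields* 98 (1994), 21–45.

[Si-95] A. Siegel. Toward a usable theory of Chernoff bounds for heterogeneous and partially dependent random variables. Technical report, Courant Institute, New York University, 1995.

[Zh-17] S. Zheng. A refined Hoeffding's upper tail probability bound for sum of independent random variables. *Statist. Probab. Lett.* 131 (2017), 87–92.
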